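\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eq}{\approx}
\newcommand{\imp}{\Rightarrow}
\newcommand{\Adm}{\mathrm{Adm}_{\forall\exists}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\up}{{\uparrow}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}{\mathsf{S}}

\title{Admissibility with Existential Quantifiers\\ in Finitely Generated Quasivarieties}
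\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The admissible quasiequations and clauses of a quasivariety make up the universal theory of its free algebra on countably infinitely many generators. For a finitely generated quasivariety, this theory is decidable. It is shown here that one further block of quantifiers can destroy decidability, already for the two-element lattice. The $\forall\exists$-theory of the free algebra is undecidable for every non-trivial variety of lattices. It is $\Pi^0_1$-complete for every non-trivial finite algebra that has a majority term and preserves a partial order with a least element, and hence for the varieties of De Morgan algebras and Kleene algebras. Two-element algebras are classified completely: the theory is decidable for $29$ of the clones in Post's lattice and $\Pi^0_1$-complete for all the others. Finally, for the five-element non-modular lattice with its elements as constants, it is undecidable whether every unifier of one finite set of equations extends to a unifier of another.
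\end{abstract}

\section{Introduction}

A quasiequation is \emph{admissible} in a class of algebras $\K$ exactly when it holds in the free algebra $\F_\K(\omega)$. If $\K$ is a finite set of finite algebras, this algebra may be replaced by a finite free algebra, so admissibility is decidable~\cite[Lemma~4.1.10]{Ryb97}. Metcalfe and R\"othlisberger~\cite{MR13} gave algorithms that find the smallest finite algebras suitable for this purpose, with the aim of producing proof systems for admissibility in any finitely generated quasivariety. Natural dualities were later used to treat larger examples~\cite{CFMP19} and clauses with several conclusions~\cite{CM15}. All of these methods concern the \emph{universal} theory of $\F_\K(\omega)$. The goal of this paper is to determine whether they can be carried further, to the $\forall\exists$-theory.

Several basic questions about unifiers belong to this next level. A quasiequation is admissible if each unifier of its premises already unifies its conclusion. If the conclusion contains auxiliary variables, it is natural to ask instead whether each unifier of the premises can be \emph{extended} to a unifier of the conclusion. This is expressed by a $\forall\exists$-sentence. So are the statements that a given unifier is most general and that a given finite set of unifiers is complete, on which the unification-theoretic approach to admissibility rests~\cite{Ghi97,Ghi99}.

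The full first-order theory of a free algebra is often undecidable; see Rybakov~\cite{Ryb85} for Heyting and closure algebras and Idziak~\cite{Idz88} for Hilbert algebras. For free lattices, Nation and Paolini have shown that the universal theory is decidable~\cite{NP2} and the full theory is not~\cite{NP3}. Undecidability with two blocks of quantifiers is known for some structures that are not locally finite, such as term algebras modulo associativity and commutativity~\cite{Mar99}. We know of no earlier result of this kind for the free algebra of a finitely generated variety. The standard method, interpreting finite graphs by existential formulas with parameters~\cite{Nie96}, needs three blocks, since the $\forall\exists$-theory of finite graphs is decidable.

Our starting point is that finite matrices can be coded in a free algebra so that a statement about a \emph{whole row} is existential, just like a statement about one entry. This saves a block of quantifiers. We deduce that the $\forall\exists$-theory of $\F_\V(\omega)$ is undecidable for every non-trivial variety $\V$ of lattices. For the free distributive lattice and the free lattice of countably infinite rank, the boundary of decidability therefore lies between one block and two. We obtain the same boundary for every non-trivial finite algebra with a majority term that preserves a partial order with a least element, a class containing six of the sixteen algebras tabulated in~\cite{MR13}. In each of these finitely generated cases, the admissible $\forall\exists$-sentences have no effective sound and complete proof system at all.

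The paper is organized as follows. Section~\ref{s:prelim} fixes terminology and gives an upper bound, and Section~\ref{s:coding} describes the coding method. The results just mentioned are proved in Section~\ref{s:ordered}. In Section~\ref{s:two}, we determine exactly which two-element algebras have a free algebra with a decidable $\forall\exists$-theory. In Section~\ref{s:rules}, we show that for one five-element algebra, even the problem of extending unifiers is undecidable. Section~\ref{s:concluding} lists some remaining questions.

\section{Preliminaries}\label{s:prelim}

All languages are finite, and we refer to~\cite{BS81} for universal algebra. For a class of algebras $\K$, let $\F_\K(\omega)$ be the free algebra of $\K$ on generators $v_1,v_2,\ldots$, and let $\F_\K(n)$ be the subalgebra generated by $v_1,\ldots,v_n$. These algebras depend only on the variety generated by $\K$. If $\K$ is a finite set of finite algebras, then $\F_\K(n)$ is finite and can be computed from $n$. For a single algebra $\A$, we identify the elements of $\F_\A(\omega)$ with term functions $A^\omega\to A$. We say that $\A$ \emph{preserves} a partial order if all its operations are monotone. A \emph{majority term} is a term $m$ satisfying $m(x,x,y)\eq m(x,y,x)\eq m(y,x,x)\eq x$. A variety with a majority term is congruence distributive.

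Let us call a first-order sentence \emph{$\K$-admissible} if it holds in $\F_\K(\omega)$. For quasiequations this is the usual notion~\cite[Section~4]{MR13}. We write $\Adm(\K)$ for the set of $\K$-admissible sentences $\forall\bar x\,\exists\bar y\,\varphi$ with $\varphi$ quantifier-free.

A \emph{$\K$-unifier} of a set of equations is a substitution that makes each of them valid in $\K$. An \emph{existential rule} is an expression $\Sigma\imp\exists\bar y\,\Delta$, where $\Sigma(\bar x)$ and $\Delta(\bar x,\bar y)$ are finite sets of equations. It stands for the sentence $\forall\bar x\,(\bigwedge\Sigma\to\exists\bar y\bigwedge\Delta)$. So it is $\K$-admissible iff every $\K$-unifier of $\Sigma$ agrees on $\bar x$ with some $\K$-unifier of $\Delta$.

\begin{exa}
For the two-element lattice, a quasiequation is admissible iff it is valid. However, the existential rule
\[
\{x_1\le x_2,\ x_2\le x_3\}\ \imp\ \exists y\,\{x_2\land y\eq x_1,\ x_2\lor y\eq x_3\}
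\]
is valid in this lattice and not admissible. No monotone Boolean function $y$ is a solution for $x_1=v_1\land v_2\land v_3$, $x_2=v_1\land v_2$, and $x_3=v_1$.
\end{exa}

The familiar device of identifying variables gives an upper bound.

\begin{prop}\label{p:upper}
Let $\K$ be a finite set of finite algebras.
\begin{enumerate}[\rm(a)]
\item It is decidable whether an existential formula holds in $\F_\K(\omega)$ of a given tuple.
\item $\Adm(\K)$ is a $\Pi^0_1$ set.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Let the members of $\K$ have at most $N$ elements, and let $\varphi$ be quantifier-free with $s$ atomic subformulas. Suppose that $\varphi(\bar a,\bar b)$ holds, where $\bar a$ lies in $\F_\K(n)$. For each atomic subformula that is false of $(\bar a,\bar b)$, choose a homomorphism into a member of $\K$ that refutes it. Now identify any two generators after $v_n$ on which each chosen homomorphism takes equal values. This endomorphism fixes $\bar a$ and preserves the truth values of the atomic subformulas. After renaming generators, we obtain a witness in $\F_\K(n+N^s)$.

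(b) By (a), we can search effectively for a counterexample.
\end{proof}

So if $\Adm(\K)$ is undecidable for such a $\K$, then it is not recursively enumerable, and there is no computable bound on the number of generators needed for a counterexample.

Our lower bounds come from tilings. A \emph{domino system} is a triple $(T,H,V)$, where $T$ is a non-empty finite set of tiles and $H,V\subseteq T^2$. A \emph{periodic tiling} is a map $\theta\colon\mathbb Z_m\times\mathbb Z_m\to T$, for some $m\ge1$, such that for all $i,j$:
\begin{equation}\label{e:tiling}
(\theta(i,j),\theta(i+1,j))\in H\qquad\text{and}\qquad(\theta(i,j),\theta(i,j+1))\in V.
\end{equation}

\begin{thm}[Gurevich and Koryakov~\cite{GK72}; see also~\cite{BGG97}]\label{t:GK}
The set of domino systems that have a periodic tiling is $\Sigma^0_1$-complete.
\end{thm}

\section{Coding Matrices}\label{s:coding}

A \emph{matrix} over a non-empty finite set $C$ is a map $\chi\colon I\times J\to C$, where $I$ and $J$ are non-empty and finite. A \emph{matrix problem} consists of $C$ together with sets $\Phi\subseteq C^4$ and $C_1,C_2\subseteq C$. A \emph{solution} is a matrix $\chi$ such that for all $i,i'\in I$ and $j,j'\in J$, not necessarily distinct:
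\[
(\chi(i,j),\chi(i,j'),\chi(i',j),\chi(i',j'))\notin\Phi,\qquad\chi(i,J)\not\subseteq C_1,\qquad\chi(I,j)\not\subseteq C_2.
\]
The next lemma is a version of the classical encoding of dominoes by $\forall\exists\forall$-sentences (see~\cite{KMW62,BGG97}).

\begin{lem}\label{l:matrix}
The set of matrix problems that have a solution is $\Sigma^0_1$-hard.
\end{lem}
\begin{proof}
Given a domino system $(T,H,V)$, let an element of $C$ be a tile together with a subset of the two marks $\mathsf d$ and $\mathsf s$. Let $C_1$ and $C_2$ consist of the elements without $\mathsf d$ and without $\mathsf s$, respectively. Choose $\Phi$ to forbid exactly the violations of the following conditions:
\begin{itemize}
\item if $(i,j)$ is marked $\mathsf d$ and $(i',j)$ is marked $\mathsf s$, then the pair of tiles at $(i,j')$, $(i',j')$ is in $H$;
\item if $(i,j)$ is marked $\mathsf s$ and $(i,j')$ is marked $\mathsf d$, then the pair of tiles at $(i',j)$, $(i',j')$ is in $V$.
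\end{itemize}
A periodic tiling becomes a solution when each $(i,i)$ is marked $\mathsf d$ and each $(i+1,i)$ is marked $\mathsf s$. Conversely, in a solution every row contains $\mathsf d$ and every column contains $\mathsf s$. By finiteness, there are $m\ge1$ and $i_k\in I$, $j_k\in J$ for $k\in\mathbb Z_m$ such that $(i_k,j_k)$ is marked $\mathsf d$ and $(i_{k+1},j_k)$ is marked $\mathsf s$. The tiles at the positions $(i_k,j_l)$ form a periodic tiling. Now apply Theorem~\ref{t:GK}.
\end{proof}

We say that an algebra $\F$ \emph{codes matrices} if from $C$ we can compute a universal formula $\Par(\bar p)$ and existential formulas
\[
\Row(a),\quad\Col(b),\quad\Ent_c(a,b),\quad\Row_D(a),\quad\Col_D(b)\qquad(c\in C,\ D\subseteq C),
\]
with $\bar p$ as further free variables, such that the following hold in $\F$.
\begin{enumerate}[({M}1)]
\item If $\Par(\bar p)$, then there are a matrix $\chi\colon I\times J\to C$ and elements $a_i,b_j$ satisfying $\Row(a_i)$, $\Col(b_j)$, and $\Ent_{\chi(i,j)}(a_i,b_j)$ for all $i\in I$, $j\in J$. Moreover, $\chi(i,J)\subseteq D$ implies $\Row_D(a_i)$, and $\chi(I,j)\subseteq D$ implies $\Col_D(b_j)$.
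\item For each matrix $\chi\colon I\times J\to C$, there is a tuple $\bar p$ satisfying $\Par(\bar p)$ with the following property. We can assign $i(a)\in I$ to each $a$ satisfying $\Row(a)$, and $j(b)\in J$ to each $b$ satisfying $\Col(b)$, so that for all such $a$ and $b$:
\begin{align*}
\Ent_c(a,b)\quad&\text{implies}\quad\chi(i(a),j(b))=c,\\
\Row_D(a)\quad&\text{implies}\quad\chi(i(a),J)\subseteq D,\\
\Col_D(b)\quad&\text{implies}\quad\chi(I,j(b))\subseteq D.
\end{align*}
\end{enumerate}

\begin{prop}\label{p:coding}
If $\F$ codes matrices, then its $\forall\exists$-theory is $\Pi^0_1$-hard.
\end{prop}
\begin{proof}
Given a matrix problem, let $\mathrm{Bad}(\bar p)$ be the disjunction of the formulas
\[
\exists a\,(\Row(a)\mathbin{\&}\Row_{C_1}(a)),\qquad\exists b\,(\Col(b)\mathbin{\&}\Col_{C_2}(b)),
\]
and, for each $(c_1,c_2,c_3,c_4)\in\Phi$, the formula stating that some $a,a'$ satisfying $\Row$ and some $b,b'$ satisfying $\Col$ satisfy
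\[
\Ent_{c_1}(a,b)\mathbin{\&}\Ent_{c_2}(a,b')\mathbin{\&}\Ent_{c_3}(a',b)\mathbin{\&}\Ent_{c_4}(a',b').
\]
The sentence $\forall\bar p\,(\Par(\bar p)\to\mathrm{Bad}(\bar p))$ has a $\forall\exists$ prenex form. If the problem has no solution, the sentence is true by (M1). If it has a solution, the sentence is false by (M2). The result follows by Lemma~\ref{l:matrix}.
\end{proof}

All our codings treat rows and columns symmetrically. So we define and verify only $\Row$ and $\Row_D$; the formulas $\Col$ and $\Col_D$ are obtained by exchanging the parameters named $x$ and $y$.

\section{Lattices and Ordered Algebras}\label{s:ordered}

We begin with varieties of lattices, which need not be finitely generated. Recall that $p$ is \emph{join-prime} if $p\le a\lor b$ implies $p\le a$ or $p\le b$; \emph{meet-prime} is defined dually. The following facts are standard (see, e.g.,~\cite{FJN95}).

\begin{lem}\label{l:primes}
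Let $\V$ be a non-trivial variety of lattices. The join-prime elements of $\F_\V(\omega)$ are the meets of non-empty finite sets of generators, and dually. For two such sets, $\bigwedge S\le\bigvee S'$ iff $S\cap S'\neq\emptyset$.
\end{lem}
\begin{proof}
The two-element lattice is in $\V$. Let $h$ be the homomorphism onto it that sends exactly the generators in $S$ to $1$. By induction on terms, $\bigwedge S\le t$ iff $h(t)=1$. This proves the last claim and shows that $\bigwedge S$ is join-prime. If $p$ is join-prime and $p\le t$, then another induction on $t$ gives a set $S$ with $p\le\bigwedge S\le t$. Take $t=p$.
\end{proof}

\begin{thm}\label{t:lattices}
For every non-trivial variety $\V$ of lattices, $\Adm(\V)$ is $\Pi^0_1$-hard.
\end{thm}
\begin{proof}
We show that $\F_\V(\omega)$ codes matrices, with parameters $x,x',y,y'$ and $h_c$ ($c\in C$). Define:
\begin{align*}
\Row(a)&:\quad\exists d,d'\,(x\le a\lor d\mathbin{\&}x\not\le d\mathbin{\&}a\land d'\le x'\mathbin{\&}d'\not\le x'),\\
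\Ent_c(a,b)&:\quad a\land b\le h_e\text{ for all }e\in C\setminus\{c\},\\
\Row_D(a)&:\quad a\land y\le h_e\text{ for all }e\in C\setminus D.
\end{align*}
The formula $\Col$ uses $y,y'$ in place of $x,x'$. Let $\Par$ be the conjunction of the following universal conditions:
\begin{enumerate}[(1)]
\item $x$ and $y$ are meet-prime, and $x'$ and $y'$ are join-prime;
\item if $x\le a\lor d$, then $x\le d$ or $x'\le a$, and likewise for $y,y'$;
\item if $a\land b\le h_c$ and $a\land b'\le h_c$, then $a\land(b\lor b')\le h_c$;
\item if $\Row(a)$ and $\Col(b)$, then $\Ent_c(a,b)$ for some $c\in C$.
\end{enumerate}

(M1) By (1) and Lemma~\ref{l:primes}, $x=\bigvee I$, $x'=\bigwedge I'$, and $y=\bigvee J$ for non-empty finite sets of generators $I,I',J$. Let $i\in I$, take a generator $v\notin I\cup I'$, and put
\[
d=\bigvee\bigl((I\setminus\{i\})\cup\{v\}\bigr),\qquad d'=\bigwedge\bigl((I'\setminus\{i\})\cup\{v\}\bigr).
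\]
Then $x\le i\lor d$ and $x\not\le d$, so $x'\le i$ by (2). Also $i\land d'\le x'$, and $d'\not\le x'$ because $d'\not\le i$. Hence $\Row(i)$. Similarly $\Col(j)$ for $j\in J$. Put $a_i=i$ and $b_j=j$, and use (4) to choose $\chi(i,j)$. If $\chi(i,J)\subseteq D$ and $e\notin D$, then $i\land j\le h_e$ for each $j\in J$, and (3) gives $i\land y\le h_e$. So $\Row_D(i)$.

(M2) Regard $I$ and $J$ as disjoint sets of generators, and let $W$ consist of these and one more generator. Put $x=\bigvee I$, $x'=\bigwedge I$, $y=\bigvee J$, $y'=\bigwedge J$, and
\[
h_c=\bigvee W\ \land\bigwedge_{\chi(i,j)=c}\ \bigvee(W\setminus\{i,j\}).
\]
By Lemma~\ref{l:primes}, $i\land j\le h_c$ iff $\chi(i,j)\neq c$. Conditions (1) and (2) hold by the same lemma. Condition (3) holds because $h_c$ is a meet of meet-prime elements.

Suppose that $\Row(a)$, with witnesses $d,d'$. Some $i\in I$ is not below $d$, so $i\le a$. Some $i'\in I$ is not above $d'$, so $a\le i'$. Hence $a=i=i'$. Similarly, $\Col(b)$ implies $b\in J$. Condition (4) and the three implications of (M2) now follow, with $i(a)=a$ and $j(b)=b$.
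\end{proof}

For algebras with further operations, we code matrices in a definable distributive lattice. Let $P$ be a finite poset. A set $\Omega\subseteq P^n$ is \emph{convex} if $p\le q\le r$ and $p,r\in\Omega$ imply $q\in\Omega$. Let $\Lb(\Omega)$ be the bounded lattice of those upsets of $\Omega\times P^\omega$ that depend on finitely many coordinates.

We say that an algebra $\F$ \emph{displays} $P$ if there are terms $\zero$, $\one$, $f\sqcap g$, $f\sqcup g$ and an equation $f\sim g$, all with extra variables $\bar z$, such that:
\begin{itemize}
\item for each value of $\bar z$ in $\F$, the relation $\sim$ is the kernel of a homomorphism from $\langle F,\sqcap,\sqcup,\zero,\one\rangle$ onto $\Lb(\Omega)$, for some $n$ and some possibly empty convex $\Omega\subseteq P^n$;
\item for some value of $\bar z$, the set $\Omega$ can be taken to be a singleton.
\end{itemize}

\begin{lem}\label{l:display}
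Let $P$ be a finite poset with $|P|\ge2$ and a least element, in which any two elements with an upper bound have a join. If $\F$ displays $P$, then $\F$ codes matrices.
\end{lem}
\begin{proof}
Lattice formulas about $\Lb(\Omega)$ translate into formulas about $\F$ with parameters $\bar z$ and the same quantifiers. So we may work in $\Lb(\Omega)$, with further parameters $x,y$ and $g_c$ ($c\in C$). Let $\Par$ state that $x\neq0$, $y\neq0$, and $x\land y\le\bigvee_{c\in C}g_c$. Define:
\begin{align*}
\Row(a)&:\quad\exists d\,(x\le a\lor d\mathbin{\&}x\not\le d),\\
\Ent_c(a,b)&:\quad a\land b\le g_c,\\
\Row_D(a)&:\quad a\land y\le\textstyle\bigvee_{c\in D}g_c.
\end{align*}

(M1) Increasing $n$, we may regard $x$, $y$, and the $g_c$ as upsets of a convex set $\Omega\subseteq P^n$. Let $I$ and $J$ be the sets of minimal points of $x$ and $y$. Put $a_u=\up u$ and $b_w=\up w$, computed in $\Omega$. Then $d=x\setminus\{u\}$ witnesses $\Row(a_u)$. If $u\in I$ and $w\in J$ have an upper bound in $\Omega$, then their join exists in $P^n$ and, by convexity, lies in $\Omega$. So $a_u\land b_w$ is empty or a principal upset. In either case it is contained in a single $g_c$; choose such a $c$ as $\chi(u,w)$. Since $a_u\land y=\bigvee_{w\in J}(a_u\land b_w)$, the inclusion $\chi(u,J)\subseteq D$ implies $\Row_D(a_u)$.

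(M2) Choose $\bar z$ so that $\Omega$ is a singleton, and identify $\Omega\times P^\omega$ with $P^\omega$. Let $\bot$ be the least element of $P$, fix $e>\bot$, and regard $I$ and $J$ as disjoint sets of coordinates. Let $e_i\in P^\omega$ have the value $e$ at $i$ and $\bot$ elsewhere, and let $e_{ij}=e_i\lor e_j$. Put
\[
x=\bigcup_{i\in I}\up e_i,\qquad y=\bigcup_{j\in J}\up e_j,\qquad g_c=\bigcup_{\chi(i,j)=c}\up e_{ij}.
\]
Then $\Par$ holds, and $e_{ij}\in g_c$ iff $\chi(i,j)=c$. If $\Row(a)$ holds with witness $d$, then $e_i\notin d$ for some $i\in I$, and so $e_i\in a$. Take this $i$ as $i(a)$, and define $j(b)$ similarly. Then $e_{i(a)j(b)}\in a\land b$, and $e_{i(a)j}\in a\land y$ for every $j\in J$. The required implications follow.
\end{proof}

To find a suitable poset, we localize to a two-element image of a polynomial. This idea and the order defined below come from tame congruence theory~\cite{HM88}; a majority term allows a direct proof.

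\begin{lem}\label{l:order}
Let $\A$ be a finite algebra with a majority term $m$ that preserves a partial order with a least element. Every non-trivial subdirectly irreducible quotient $\Sb$ of $\A$ preserves a partial order $\preceq$ and has distinct elements $0,1$ such that:
\begin{enumerate}[\rm(a)]
\item $(0,1)$ belongs to every congruence of $\Sb$ other than equality, and $m(0,1,s)\in\{0,1\}$ for all $s\in S$;
\item $\preceq$ has a least element, and any two elements with an upper bound have a join;
\item a map $f\colon S^n\to\{0,1\}$ is a polynomial of $\Sb$ iff $f^{-1}(1)$ is an upset.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\Sb=\A/\eta$, let $\eta^*$ be the unique upper cover of $\eta$, and let $\bot$ be the least element of $A$.

(a) Choose $(a,b)\in\eta^*\setminus\eta$. The element $o=m(a,b,\bot)$ is below $a$ and $b$ and is $\eta^*$-related to both. We may assume that $(o,a)\notin\eta$. If $o\le x\le a$, then monotonicity gives $x=m(o,x,a)$, which is $\eta^*$-related to $m(o,x,o)=o$. So a maximal chain from $o$ to $a$ contains a covering pair $a_0<a_1$ with $(a_0,a_1)\in\eta^*\setminus\eta$. For all $x\in A$,
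\[
a_0=m(a_0,a_0,x)\le m(a_0,a_1,x)\le m(a_1,a_1,x)=a_1.
\]
Hence (a) holds for $0=a_0/\eta$ and $1=a_1/\eta$.

(b) Let $s\preceq s'$ mean that $f(s)=1$ implies $f(s')=1$ for every unary polynomial $f\colon S\to\{0,1\}$. This quasiorder is preserved by all unary polynomials, and hence by all operations of $\Sb$. The polynomial $m(0,1,x)$ shows that $1\not\preceq0$. So the congruence ${\preceq}\cap{\succeq}$ is equality by (a), and $\preceq$ is a partial order.

Any unary polynomial $f\colon S\to\{0,1\}$ is induced by a polynomial $f'$ of $\A$, and hence also by the monotone map $m(a_0,a_1,f'(x))$ into $\{a_0,a_1\}$. It follows that $\bot/\eta$ is the least element. If $t$ and $t'$ are upper bounds of $s$ and $s'$, then $m(t,t',s)$ is an upper bound of $s$ and $s'$ below both $t$ and $t'$. So, by finiteness, $s$ and $s'$ have a join.

(c) Polynomials are monotone and $1\not\preceq0$, which gives one direction. For the other, note that $m(x,y,0)$ and $m(x,y,1)$ act as meet and join on $\{0,1\}$. The characteristic function of $\up s$ is the meet of all unary polynomials $f\colon S\to\{0,1\}$ with $f(s)=1$. Meets and joins of these functions and constants give the characteristic functions of all upsets of $S^n$.
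\end{proof}

\begin{thm}\label{t:ordered}
Let $\A$ be a non-trivial finite algebra that has a majority term and preserves a partial order with a least element. Then $\Adm(\A)$ is $\Pi^0_1$-complete.
\end{thm}
\begin{proof}
Let $\Sb_1,\ldots,\Sb_l$ be the non-trivial subdirectly irreducible quotients of $\A$, and let $\Sb$ be one of largest size. Take $0$, $1$, and $\preceq$ from Lemma~\ref{l:order}. By Propositions~\ref{p:upper} and~\ref{p:coding} and Lemma~\ref{l:display}, it suffices to show that $\F=\F_\A(\omega)$ displays $(S,\preceq)$.

Let $\bar s=(s_1,\ldots,s_k)$ list $S$, with $s_1=0$ and $s_2=1$. Let $\theta_0$ be the kernel of the evaluation $\F_\A(k)\to\Sb$ at $\bar s$. Let $\theta$ be the intersection of all kernels of homomorphisms $\F_\A(k)\to\Sb_i$ that differ from $\theta_0$. By the choice of $\Sb$, none of these kernels is contained in $\theta_0$. Since $\theta_0$ is meet-irreducible in a finite distributive lattice, $\theta\not\subseteq\theta_0$. So the transitive closure of the image of $\theta$ in $\Sb$ is a congruence containing $(0,1)$. Applying $m(0,1,x)$ along a chain from $0$ to $1$, we find $(t_0,t_1)\in\theta$ with $m(0,1,t_0(\bar s))=0$ and $m(0,1,t_1(\bar s))=1$. Define:
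\[
\zero=m(z_1,z_2,t_0(\bar z)),\qquad\one=m(z_1,z_2,t_1(\bar z)),\qquad f^\circ=m(\zero,\one,f),
\]
\[
f\sqcap g=m(f^\circ,g^\circ,\zero),\qquad f\sqcup g=m(f^\circ,g^\circ,\one),\qquad f\sim g\ \text{ iff }\ f^\circ=g^\circ.
\]

Fix a value of $\bar z$ in $\F_\A(n)$, and let $\Omega=\{p\in S^n:\bar z(p)=\bar s\}$. This set is convex because term functions are monotone. On $\Omega\times S^\omega$, the elements $\zero$ and $\one$ take the values $0$ and $1$, and each $f^\circ$ takes values in $\{0,1\}$. Hence
\[
f\ \mapsto\ [f]=\{p\in\Omega\times S^\omega:f^\circ(p)=1\}
\]
is a homomorphism into $\Lb(\Omega)$. It is onto by Lemma~\ref{l:order}(c), since on $\Omega\times S^\omega$ the constants of a polynomial can be replaced by entries of $\bar z$.

Clearly $f\sim g$ implies $[f]=[g]$. Conversely, suppose that $f^\circ\neq g^\circ$. Then some homomorphism $h\colon\F\to\Sb_i$ separates them, so $h(\zero)\neq h(\one)$ by the majority laws. By the definition of $\theta$, evaluation at $h(\bar z)$ has kernel $\theta_0$. Since $|S_i|\le|S|$, there is an isomorphism $\Sb_i\to\Sb$ that takes $h(\bar z)$ to $\bar s$. Composing it with $h$ gives a point of $\Omega\times S^\omega$ at which $f^\circ$ and $g^\circ$ differ. So $[f]\neq[g]$.

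Finally, $\Omega=\{\bar s\}$ when $\bar z=(v_1,\ldots,v_k)$.
\end{proof}

\begin{exa}\label{ex:DeMorgan}
The theorem applies to every non-trivial finite lattice, with any additional monotone operations or constants. However, the order need not be the lattice order. The four-element De Morgan algebra has universe $\{\bot,a,b,\top\}$, where $a$ and $b$ are fixed by negation. It preserves the order with least element $a$, greatest element $b$, and $\bot,\top$ incomparable. Its subalgebra on $\{\bot,a,\top\}$ generates the variety of Kleene algebras and preserves the restricted order. So $\Adm$ is $\Pi^0_1$-complete for De Morgan algebras and Kleene algebras, with or without the constants.
\end{exa}

\section{Two-Element Algebras}\label{s:two}

We now classify the algebras $\A$ with universe $\{0,1\}$. We identify a tuple of zeros and ones with the set of coordinates where it is $1$, and a Boolean function with the family of sets on which it is $1$. So an element of $\F=\F_\A(\omega)$ is a family of sets of positive integers. If it lies in $\F_\A(n)$, we also view it as a family of subsets of $[n]=\{1,\ldots,n\}$.

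For $2\le k<\infty$, a family is \emph{$k$-intersecting} if any $k$ of its members, not necessarily distinct, have a common element. Let $\cl_k$ be the clone of $k$-intersecting functions, and let $\cl_\infty$ be the clone of functions that lie below a variable. For $2\le k\le\infty$, let $\cl'_k$ consist of the $f\in\cl_k$ with $f(1,\ldots,1)=1$. The \emph{dual} of a clone is obtained by exchanging $0$ and $1$, which does not change the isomorphism type of the algebra.

\begin{thm}[Post~\cite{Pos41}; see also~\cite{Lau06}]\label{t:Post}
Every clone on $\{0,1\}$ is of one of the following kinds:
\begin{enumerate}[\rm(i)]
\item one of the $19$ clones that consist only of affine functions, only of conjunctions of variables and constants, or only of disjunctions of variables and constants;
\item one of the $6$ clones consisting of all functions, those preserving $0$, those preserving $1$, those preserving both, the self-dual functions, and the self-dual functions preserving both;
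\item a clone of monotone functions that contains the majority function, $x\land(y\lor z)$, or $x\lor(y\land z)$;
\item $\cl_k$, $\cl'_k$, or the dual of one of these, where $2\le k\le\infty$.
\end{enumerate}
\end{thm}

Let us treat the undecidable cases first.

\begin{prop}\label{p:monotone}
If the clone of $\A$ is of kind {\rm(iii)}, then $\Adm(\A)$ is $\Pi^0_1$-hard.
\end{prop}
\begin{proof}
By Theorem~\ref{t:ordered} and duality, we may assume that $x\land(y\lor z)$ is a term function. Put $\zero=z_0$, $\one=z_1$, $f\sqcap g=f\land g$, and $f\sqcup g=z_1\land(f\lor g)$. Let $f\sim g$ be the equation $z_1\land(f\lor z_0)\eq z_1\land(g\lor z_0)$. For $z_0,z_1\in F_\A(n)$, the set $\Omega=z_1\setminus z_0$ is convex in $\{0,1\}^n$. Restriction to $\Omega\times\{0,1\}^\omega$ is a homomorphism into $\Lb(\Omega)$ with kernel $\sim$. It is onto, since the restrictions of the generators generate this bounded lattice. If $z_0=v_1$ and $z_1=v_2$, then $\Omega$ is a singleton. So $\F$ displays the two-element chain, and Lemma~\ref{l:display} and Proposition~\ref{p:coding} apply.
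\end{proof}

The clones of kind (iv) preserve no non-trivial order. However, the maximal elements of their free algebras are monotone functions, and maximality is a universal condition.

\begin{prop}\label{p:intersecting}
If the clone of $\A$ is $\cl_k$ or $\cl'_k$ with $2\le k<\infty$, then $\Adm(\A)$ is $\Pi^0_1$-hard.
\end{prop}
\begin{proof}
We show that $\F$ codes matrices. Since $x\land(y\lor z)$ is a term function, any inclusion $f_1\cap\dots\cap f_r\subseteq g_1\cup\dots\cup g_s$ with $r,s\ge1$ is expressed by an equation.

We need two facts about maximality under inclusion. First, a maximal element of $\F$ is a non-empty upset, since the upward closure of a $k$-intersecting family is $k$-intersecting. Second, a maximal $k$-intersecting family $M$ of subsets of $[n]$ is a maximal element of $\F$. Indeed, $[n]\in M$, and if $q\cap[n]\notin M$, then there are $k-1$ members of $M$ whose common intersection with $q$ is empty. In particular, generators are maximal.

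The parameters are $z_1,\ldots,z_k$, $x$, $y$, and $g_c$ ($c\in C$). Write
\[
Z_l=\Bigl(\bigcap_{r\neq l}z_r\Bigr)\setminus z_l\qquad(1\le l\le k).
\]
These families are pairwise disjoint. Since $z_l$ is $k$-intersecting and contains every $Z_r$ with $r\neq l$:
\begin{itemize}
\item[$(*)$] any $k$ members of $Z_1\cup\dots\cup Z_k$ with empty intersection include exactly one member of each $Z_l$.
\end{itemize}
Let $\mathrm H(a)$ state that $a\cap x\cap y\cap Z_l\neq\emptyset$ for $3\le l\le k$. Define:
\begin{align*}
\Row(a)&:\quad\mathrm H(a)\mathbin{\&}a\cap x\cap Z_1\neq\emptyset,\\
\Ent_c(a,b)&:\quad Z_2\cap g_c\subseteq a\cup b,\\
\Row_D(a)&:\quad\exists b\,\bigl(\mathrm H(b)\mathbin{\&}y\cap Z_1\subseteq b\mathbin{\&}Z_2\cap\textstyle\bigcap_{c\in D}g_c\subseteq a\cup b\bigr).
\end{align*}
Let $\Par$ state that all $z_l$ and $g_c$ are maximal, that $x\cap Z_1$ and $y\cap Z_1$ are non-empty, that $\mathrm H(x)$ holds, and that
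\begin{equation}\label{e:cover}
Z_2\cap\bigcap_{c\in C}g_c\ \subseteq\ x\cup y.
\end{equation}

(M1) View the parameters as families of subsets of $[n]$. Fix $t_l\in x\cap y\cap Z_l$ for $3\le l\le k$, and put $t=[n]\cap t_3\cap\dots\cap t_k$. For $U\subseteq Z_1$, let
\[
e(U)=U\cup\{q\in Z_2:q\cap u\cap t\neq\emptyset\text{ for all }u\in U\}\cup\{t_3,\ldots,t_k,[n]\}.
\]
By $(*)$, this family is $k$-intersecting, so it belongs to $\F$. Put $I=x\cap Z_1$, $J=y\cap Z_1$, $a_u=e(\{u\})$, and $b_w=e(\{w\})$. Then $\Row(a_u)$ and $\Col(b_w)$ hold for $u\in I$ and $w\in J$.

Suppose that $\Ent_c(a_u,b_w)$ fails for every $c$, and let $q=[n]\setminus((u\cup w)\cap t)$. Then each $Z_2\cap g_c$ contains a subset of $q$. Since maximal elements are upsets, $q$ lies in every $g_c$ and in every $z_l$ with $l\neq2$. On the other hand, $q\cap u\cap t=\emptyset$, and $u,t_3,\ldots,t_k$ lie in both $x$ and $z_2$. So $q\notin x\cup z_2$, and similarly $q\notin y$. This contradicts~\eqref{e:cover}.

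We may therefore choose $\chi(u,w)$ such that $\Ent_{\chi(u,w)}(a_u,b_w)$. If $\chi(u,J)\subseteq D$, then any member of $Z_2\cap\bigcap_{c\in D}g_c$ outside $a_u$ lies in every $b_w$, and hence in $e(J)$. So $e(J)$ witnesses $\Row_D(a_u)$.

(M2) Let $[n]$ be the disjoint union of $[k]$, $I$, and $J$, and put $W=I\cup J$ and $z_l=v_l$. The members of $Z_l$ are the sets $s^{(l)}=s\cup([k]\setminus\{l\})$ with $s\subseteq W$. Suppose that $X$ and $Y$ are families of subsets of $W$ such that each member of $X$ meets each member of $Y$. Then, by $(*)$, the family
\[
\langle X,Y\rangle=\{s^{(1)}:s\in X\}\cup\{s^{(2)}:s\in Y\}\cup\{W^{(3)},\ldots,W^{(k)},[n]\}
\]
belongs to $\F$. Let $x=\langle\{\{i\}:i\in I\},\{s:I\subseteq s\subseteq W\}\rangle$, and define $y$ in the same way from $J$.

Put $s_{ij}=W\setminus\{i,j\}$ for $i\in I$ and $j\in J$. Let $G_c$ be the upset of subsets of $W$ generated by the $s_{ij}$ with $\chi(i,j)\neq c$. Let $g_c$ be a maximal $k$-intersecting family of subsets of $[n]$ that contains $\langle\{W\setminus s:s\notin G_c\},G_c\rangle$. For $s\notin G_c$, the sets $(W\setminus s)^{(1)},s^{(2)},W^{(3)},\ldots,W^{(k)}$ have empty intersection. Hence $s^{(2)}\in g_c$ iff $s\in G_c$. In particular,
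\begin{equation}\label{e:entry}
s_{ij}^{(2)}\notin g_c\qquad\text{iff}\qquad\chi(i,j)=c.
\end{equation}
A set lying in every $G_c$ properly contains some $s_{ij}$, and so contains $I$ or $J$. This gives~\eqref{e:cover}, and the rest of $\Par$ holds by construction.

If $\Row(a)$, then $a$ contains a set whose intersection with $[n]$ is $\{i\}^{(1)}$ for some $i\in I$. Take this $i$ as $i(a)$. The family $a$ also meets each of $Z_3,\ldots,Z_k$. Being $k$-intersecting, it therefore contains none of the finite sets $s^{(2)}_{i(a)j}$ with $j\in J$. Define $j(b)$ symmetrically. By the same argument, a witness $b$ for $\Row_D(a)$ contains none of the sets $s_{ij}^{(2)}$. The implications of (M2) now follow from~\eqref{e:entry}.
\end{proof}

For $k=\infty$ the answer changes, because the size of a witness can be bounded.

\begin{prop}\label{p:implication}
If the clone of $\A$ is $\cl_\infty$ or $\cl'_\infty$, then $\Adm(\A)$ is decidable.
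\end{prop}
\begin{proof}
Let $\varphi(\bar x,\bar y)$ be quantifier-free, where $\bar x$ has length $k\ge1$ and $\bar y$ has length $r$. Suppose that some $\bar a$ satisfies $\forall\bar y\,\varphi$ in $\F$. We find such a tuple in $\F_\A(M)$, where $M=k+k(r+1)$. The result then follows by Proposition~\ref{p:upper}(a).

Renaming generators, we may assume that $\bar a$ lies in $\F_\A(n)$ with $n\ge k$, and that each $a_i$ is below one of $v_1,\ldots,v_k$. For $p\in\{0,1\}^\omega$, put
\[
\pi(p)=(p_1,\ldots,p_k,a_1(p),\ldots,a_k(p)).
\]
For each $u\in\{0,1\}^k$, choose a map $\gamma_u$ from $\{0,1\}^k$ onto the set of values of $\pi$ that begin with $u$. Split $q\in\{0,1\}^M$ into an initial part $u$ of length $k$ and $k$ blocks of length $r+1$. Put $\pi'(q)=\gamma_u(\varepsilon)$, where $\varepsilon$ lists the parities of the blocks. We choose the maps $\gamma_u$ so that $\pi'(\bar1)=\pi(\bar1)$, where $\bar1$ denotes a tuple of ones. Let $a'_i$ be component $k+i$ of $\pi'$. Then $a'_i$ is below a generator and $a'_i(\bar1)=a_i(\bar1)$, so $a'_i\in F_\A(M)$.

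Suppose that $\varphi(\bar a',\bar b')$ fails for some $\bar b'$ in $\F_\A(L)$, where $L\ge M$. Regard $\pi'$ as a function on $\{0,1\}^L$. Choose $R\subseteq[L]$ with $|R|\le r$ such that each $b'_j$ is below a generator with index in $R$. For $p\in\{0,1\}^\omega$, let
\[
q(p)=(p_1,\ldots,p_k,p_{n+1},\ldots,p_{n+L-k}).
\]
If $\pi'(q(p))=\pi(p)$, put $h(p)=q(p)$. Otherwise, obtain $h(p)$ with $\pi'(h(p))=\pi(p)$ by altering $q(p)$ outside $[k]\cup R$, in a way that depends only on $q(p)$ and $\pi(p)$. This is possible because each block has a coordinate outside $R$.

The map $h$ depends on finitely many coordinates, $h(\bar1)=\bar1$, and $a'_i\circ h=a_i$. It is onto $\{0,1\}^L$: given $q$, choose the first $n$ coordinates of $p$ so that $\pi(p)=\pi'(q)$, and the others so that $q(p)=q$. The coordinates of $h$ indexed by $R$ are projections. So each $b_j=b'_j\circ h$ is below a generator and belongs to $\F$. Since $h$ is onto, $(\bar a,\bar b)$ and $(\bar a',\bar b')$ satisfy the same equations. Hence $\varphi(\bar a,\bar b)$ fails, a contradiction.
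\end{proof}

\begin{thm}\label{t:two}
Let $\A$ be a two-element algebra. Then $\Adm(\A)$ is decidable if the clone of $\A$ is of kind {\rm(i)} or {\rm(ii)}, or is $\cl_\infty$, $\cl'_\infty$, or the dual of one of these. For every clone other than these $29$, $\Adm(\A)$ is $\Pi^0_1$-complete.
\end{thm}
\begin{proof}
By Theorem~\ref{t:Post} and Propositions~\ref{p:upper} and~\ref{p:monotone}--\ref{p:implication}, only kinds (i) and (ii) remain. Here standard arguments show that the full first-order theory of $\F$ is decidable.

For kind (i), an element of $\F$ is described by a finite set of generators and one bit. The universe and the operations are given by Boolean operations on these data and by conditions that a set is empty, a singleton, or of even size. So $\F$ is interpretable in the weak monadic second-order theory of one successor, which is decidable~\cite{Buc60}.

For kind (ii), consider the atomless Boolean algebra of all functions $\{0,1\}^\omega\to\{0,1\}$ that depend on finitely many coordinates, expanded by the two ultrafilters given by the constant tuples. The theory of atomless Boolean algebras with two distinct ultrafilters is finitely axiomatized and, by a back-and-forth argument, countably categorical. Hence it is decidable. For the first four clones, $\F$ is definable in this structure. For the last two, restriction to the tuples with first coordinate $1$ identifies $\F$ with a term reduct of the whole Boolean algebra, or with the subalgebra of such a reduct on one of the ultrafilters.
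\end{proof}

\begin{exa}
Classical implication generates the dual of $\cl_\infty$, so $\Adm(\langle\{0,1\},\to\rangle)$ is decidable. Adding the majority connective gives the dual of $\cl_2$, and the problem becomes undecidable. Adding also negation gives all Boolean functions and restores decidability. Each of these three algebras embeds into its own free algebra, so in each case a quasiequation is admissible iff it is valid. Table~\ref{table} collects these and some further instances of our results.
\end{exa}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|l|l|}\hline
Algebra $\A$ & $|A|$ & $\Adm(\A)$ & Reference\\\hline\hline
Semilattice & 2 & decidable & Theorem~\ref{t:two}\\\hline
Boolean algebra & 2 & decidable & Theorem~\ref{t:two}\\\hline
Implication algebra & 2 & decidable & Theorem~\ref{t:two}\\\hline
Implication with majority & 2 & $\Pi^0_1$-complete & Theorem~\ref{t:two}\\\hline
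Lattice, median algebra & 2 & $\Pi^0_1$-complete & Theorem~\ref{t:ordered}\\\hline
Kleene algebra or lattice & 3 & $\Pi^0_1$-complete & Example~\ref{ex:DeMorgan}\\\hline
De Morgan algebra or lattice & 4 & $\Pi^0_1$-complete & Example~\ref{ex:DeMorgan}\\\hline
Diamond, pentagon & 5 & $\Pi^0_1$-complete & Theorem~\ref{t:ordered}\\\hline
\end{tabular}
\caption{Admissibility of $\forall\exists$-sentences}\label{table}
\end{table}

\section{Existential Rules}\label{s:rules}

The sentences used so far contain negations and disjunctions. We now show that these can be avoided for a suitable finite algebra. Let $\N$ be the pentagon, that is, the lattice with maximal chains $0<a<c<1$ and $0<b<1$, with all five elements as constants. The elements of $\F_\N(n)$ are the lattice polynomials $N^n\to N$.

Let $\alpha,\beta\colon N\to\{0,1\}$ be the characteristic functions of $\up a$ and $\up b$. Both are lattice homomorphisms. Applying them coordinatewise, we regard $\alpha(p)$ and $\beta(p)$ as subsets of $[n]$ for $p\in N^n$.

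\begin{lem}\label{l:pentagon}\leavevmode
\begin{enumerate}[\rm(a)]
\item The polynomials $N^n\to\{a,c\}$ are exactly the monotone maps.
\item The polynomials $N^n\to\{0,a\}$ are exactly the monotone functions of $\alpha(p)$, and the polynomials $N^n\to\{0,b\}$ are exactly the monotone functions of $\beta(p)$.
\item From any $X\subseteq N^k$ we can compute a finite set of equations with solution set $X$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The polynomials $(x\land c)\lor a$, $((x\land b)\lor a)\land c$, and $(((x\land a)\lor b)\land c)\lor a$ are the characteristic functions, with values in $\{a,c\}$, of $\up c$, $\up b$, and $\up a$. Meets, joins, and constants then give the characteristic functions of all upsets of $N^n$.

(b) For a polynomial $f$, the value $\alpha(f(p))$ is a monotone function of $\alpha(p)$, and $\alpha$ is injective on $\{0,a\}$. For the converse, use meets and joins of $0$, $a$, and the polynomials $x_i\land a$. The case of $\beta$ is the same.

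(c) Exclude each $t\notin X$ by equating the characteristic functions of $\up t$ and $\up t\setminus\{t\}$ given by (a).
\end{proof}

\begin{thm}\label{t:rules}
The set of $\N$-admissible existential rules is $\Pi^0_1$-complete.
\end{thm}
\begin{proof}
The upper bound follows from Proposition~\ref{p:upper}. For the lower bound, we use rectangles. Given a domino system $(T,H,V)$ and sets $T_1,T_2\subseteq T$, a \emph{bordered tiling} is a map $\theta\colon[m]\times[m']\to T$, with $m,m'\ge3$, that satisfies~\eqref{e:tiling} wherever this makes sense, takes values in $T_1$ when $i\in\{1,m\}$, and takes values in $T_2$ when $j\in\{1,m'\}$.

The existence of a bordered tiling is $\Sigma^0_1$-hard by Theorem~\ref{t:GK}. To see this, replace the tiles of a system by triples $(d,d_1,d_2)$ of tiles. Impose the original constraints on $d$, require $d_1$ to be unchanged when $i$ varies and $d_2$ to be unchanged when $j$ varies, and let $T_l$ be given by $d=d_l$. A bordered tiling is then an original tiling of a rectangle whose opposite sides agree, and this exists iff there is a periodic tiling.

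\medskip\noindent\emph{The rule.}
Let $\Gamma$ be the directed graph with vertices $s,r_0,r_1,r_2,t$ and arcs
\[
s\to r_0\to r_1\to r_2\to r_0,\qquad r_l\to t\quad(l=0,1,2).
\]
Call a subset of $\Gamma$ \emph{small} if it is a singleton or consists of the two ends of an arc.

A tuple of variables with values in a two-element chain codes a subset of its index set. Let $\bar x$ consist of three tuples that code $\lambda\subseteq\Gamma$ using $\{0,a\}$, $\mu\subseteq\Gamma$ using $\{0,b\}$, and $\tau\subseteq\Gamma\times\Gamma\times T$ using $\{a,c\}$. By Lemma~\ref{l:pentagon}(c), we can compute equations $\Sigma(\bar x)$ stating in $\N$ that the variables take values in these chains, and that if $\lambda$ and $\mu$ are both small, then $\tau$ is a function $\lambda\times\mu\to T$ such that:
\begin{itemize}
\item $(\tau(k,l),\tau(k',l))\in H$ for each arc $k\to k'$ in $\lambda$ and each $l\in\mu$;
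\item $(\tau(k,l),\tau(k,l'))\in V$ for each $k\in\lambda$ and each arc $l\to l'$ in $\mu$;
\item $\tau(k,l)\in T_1$ if $k\in\{s,t\}$, and $\tau(k,l)\in T_2$ if $l\in\{s,t\}$.
\end{itemize}

Say that a pair $(\rho,\rho')$ of subsets of $\Gamma$ \emph{cuts} $\lambda$ if either $\lambda$ is not small, or $\lambda$ is the disjoint union of $\rho$ and $\rho'$, with $s\notin\rho'$, $t\notin\rho$, and no arc from $\rho$ to $\rho'$. Let $\bar y$ consist of a variable $y_0$, tuples coding $\rho,\rho'\subseteq\Gamma$ using $\{0,a\}$, and tuples coding $\sigma,\sigma'\subseteq\Gamma$ using $\{0,b\}$. Let $\Delta(\bar x,\bar y)$ state that all coding variables take values in their chains, and that
\[
y_0=a\text{ and }(\rho,\rho')\text{ cuts }\lambda,\qquad\text{or}\qquad y_0=b\text{ and }(\sigma,\sigma')\text{ cuts }\mu.
\]
We show that $\Sigma\imp\exists\bar y\,\Delta$ fails to be $\N$-admissible iff there is a bordered tiling.

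\medskip\noindent\emph{Extending a unifier.}
By Lemma~\ref{l:pentagon}, a solution of $\Sigma$ in $\F_\N(n)$ amounts to monotone set-valued maps $\lambda(u)$, $\mu(w)$, and $\tau(p)$, for $u,w\subseteq[n]$ and $p\in N^n$, such that $(\lambda(\alpha(p)),\mu(\beta(p)),\tau(p))$ satisfies $\Sigma$ for every $p$.

A \emph{cell} of $\lambda$ is a pair $(u,k)$ such that $\lambda(u)$ is small and $k\in\lambda(u)$. An \emph{order step} leads from a cell $(u,k)$ to a cell $(u',k)$, where $u\subseteq u'$ or $u'\subseteq u$. An \emph{arc step} leads from a cell $(u,k)$ to a cell $(u,k')$, where $k\to k'$. Call $\lambda$ \emph{linked} if some sequence of steps leads from a cell $(u,s)$ to a cell $(u',t)$. We use the same terminology for $\mu$.

We claim that the solution extends to a solution of $\Delta$ in $\F_\N(\omega)$ iff $\lambda$ or $\mu$ is not linked.

Suppose that it extends. Replacing further generators by constants, we may assume that the extension lies in $\F_\N(n)$. Then $y_0$ is a monotone map from $N^n$ to the antichain $\{a,b\}$, so it is constant. By symmetry, let its value be $a$. We obtain monotone maps $\rho,\rho'$ such that $(\rho(u),\rho'(u))$ cuts $\lambda(u)$ for every $u$. Consider the property $k\in\rho(u)$ of a cell $(u,k)$. It holds if $k=s$, fails if $k=t$, and is preserved by arc steps. It is also preserved by order steps, since both $\rho$ and $\rho'$ are monotone. So $\lambda$ is not linked.

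Conversely, suppose that $\lambda$, say, is not linked. Call a cell \emph{reached} if a possibly empty sequence of steps leads to it from a cell $(u,s)$. Let $\rho(u)$ consist of those $k$ for which some cell $(u',k)$ with $u'\subseteq u$ is reached. Let $\rho'(u)$ consist of those $k$ for which some such cell is not reached. These maps are monotone. If $\lambda(u)$ is small, then each such $(u',k)$ is reached iff the cell $(u,k)$ is reached. Hence $(\rho(u),\rho'(u))$ cuts $\lambda(u)$. Taking $y_0=a$ and $\sigma=\sigma'=\emptyset$ gives the extension, and the claim is proved.

\medskip\noindent\emph{From a unifier to a tiling.}
Suppose that both $\lambda$ and $\mu$ are linked. For $u,w\subseteq[n]$, let $p_{uw}$ be the unique point of $\{0,a,b,1\}^n$ with $\alpha(p_{uw})=u$ and $\beta(p_{uw})=w$. It depends monotonically on $u$ and $w$. To a cell $(u,k)$ of $\lambda$ and a cell $(w,l)$ of $\mu$, assign the value of the function $\tau(p_{uw})$ at $(k,l)$. An order step in either argument does not change this tile, since one of the two functions involved extends the other. Now take sequences of steps showing that $\lambda$ and $\mu$ are linked, and contract their order steps. By the definition of $\Sigma$, the assigned tiles form a bordered tiling.

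\medskip\noindent\emph{From a tiling to a unifier.}
Let $\theta\colon[m]\times[m']\to T$ be a bordered tiling, and put $n=\max(m,m')$. Choose directed walks $k_1,\ldots,k_m$ and $l_1,\ldots,l_{m'}$ from $s$ to $t$ in $\Gamma$. If $u\subseteq[m]$ is empty or has the form $\{i\}$ or $\{i,i+1\}$, let $\lambda(u)=\{k_i:i\in u\}$. For all other $u\subseteq[n]$, let $\lambda(u)=\Gamma$. Define $\mu$ in the same way from the second walk, and put
\[
\tau(p)=\{(k_i,l_j,\theta(i,j)):i\in\alpha(p)\cap[m],\ j\in\beta(p)\cap[m']\}.
\]
These maps are monotone and give a solution of $\Sigma$. The sets $\{1\},\{1,2\},\{2\},\{2,3\},\ldots$ show that both $\lambda$ and $\mu$ are linked. So this solution does not extend.
\end{proof}

\section{Concluding Remarks}\label{s:concluding}

The reduction of admissibility to finite algebras, on which the algorithms of~\cite{MR13} rely, has no effective counterpart for $\forall\exists$-sentences over the two-element lattice, or for existential rules over the pentagon with constants.

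Several questions remain. Our classification is complete only for two-element algebras. It leaves open, for example, the three-element Stone algebra and Heyting algebras with more than two elements, and Proposition~\ref{p:intersecting} shows that a general answer cannot depend on preserved orders alone. We also do not know whether admissibility of existential rules can be undecidable for an algebra with fewer than five elements. Finally, the proof of Theorem~\ref{t:lattices} uses an unbounded supply of generators, and so does not settle the $\forall\exists$-theory of a free lattice of finite rank at least three.

\end{document}
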